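# A One-Round Proof of the Confidence Guarantee for Constrained Bayesian Optimization with Active Learning of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The COBALt algorithm of Zhang, Zhu and Chen maximizes a black-box objective while actively learning black-box constraints. Their main theorem states that, for some accuracy $\epsilon$ no larger than the feasibility margin of the optimum, $T\ge C_1\beta_T\widehat\gamma_T/\epsilon^2$ rounds confine the optimal value to a confidence interval of length at most $\epsilon$. We give a short, self-contained proof with the same interval, budget, constant and confidence level. It examines a single round, one in which every confidence interval at the queried point is short. It also gives an explicit range of valid accuracies.

The source describes the algorithm in two inconsistent ways. We prove the theorem for the version used in its analysis, which maximizes the objective's acquisition function over the combined region of interest. We show that it is false for the version in its pseudocode, and that "some $\epsilon$" cannot be replaced by "every $\epsilon$ up to the margin".

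## 1 Introduction

In constrained Bayesian optimization (CBO), a learner uses noisy evaluations to discover both where the objective is large and where the constraints hold. Zhang, Zhu and Chen (2023), henceforth ZZC, balance these tasks with COBALt. Each unknown function proposes a point with a score, and the point with the highest score is queried. Their Theorem 1 bounds the number of rounds needed to locate the optimal value $f^*$.

Their proof follows the winning score through the whole run. It bounds each score by a confidence width, sums the squares, applies Cauchy–Schwarz, and argues that the scores decrease. A second stage certifies the optimum as feasible and bounds the interval. Two steps fail when the region of interest (ROI) contains a point of undecided feasibility:

- Their Lemma A.1 bounds the objective's score by its confidence width. At an undecided point the score can be much larger.
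- Their last step equates the maximum of $f$ over the ROI with $f^*$. An undecided point can be infeasible and have a larger value.

We avoid following the scores. Under any query rule, the budget forces one round in which all intervals at the queried point are short. In that round we use one observation twice: a nearly optimal point with short constraint intervals is already certified feasible. Applied to the queried point, it bounds the winning score. Applied to the rest of the ROI, it gives the theorem. We need no sum of scores, no Cauchy–Schwarz and no monotonicity of scores. The only other ingredients are Gaussian probability estimates and the standard information-gain inequality, which we prove.

Section 2 discusses earlier work, and Sections 3 and 4 fix the model and the algorithm. Section 5 states the theorem, and Section 6 shows its limits. The whole proof of the theorem is in Appendix A.

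## 2 Related Work

**Confidence bounds and information gain.** The union bound in Lemma 1 and the determinant calculation in Lemma A.1 follow Srinivas et al. (2010, Lemmas 5.1, 5.3 and 5.4). Intersecting successive intervals, and using information gain to force a short interval at a queried point, are familiar from level-set estimation (Gotovos et al., 2013) and safe optimization (Sui et al., 2015).

**Optimistic constrained optimization.** Xu et al. (2023) and Nguyen et al. (2024) maximize an upper confidence bound over an optimistic feasible set. They control suboptimality and constraint violation by the widths at the queried point. We borrow this idea for the first step of our proof. Such bounds allow small violations, so they do not by themselves show that ZZC's interval contains $f^*$.

**Regions of interest.** The closest work is ZZC, which extends the unconstrained analysis of Zhang et al. (2023). Zhang and Chen (2025) develop the approach further for interior optima. We had access only to the abstract of that paper, so our comparisons and counterexamples concern ZZC's 2023 text.

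**Constrained best-arm identification.** Gaps that combine suboptimality with distance to a feasibility threshold are standard in this area; see Faizal and Nair (2022). Our quantity $\Delta$ is of the same kind.

## 3 Problem Statement

Fix a finite set $\tilde D$, the discretization on which ZZC's analysis takes place. All queries lie in $\tilde D$. The unknown functions are $\mathcal G=\{f,\mathcal C_1,\dots,\mathcal C_K\}$, with $K\ge1$. Put
$$c(x)=\min_k\mathcal C_k(x).$$
A point is *feasible* if $c(x)>0$. Let $x^*$ maximize $f$ over the feasible points of $\tilde D$, and let $f^*=f(x^*)$. When $\tilde D$ contains the optimum of a larger search space, as ZZC assume, $f^*$ is the optimal value on that space.

Rounds run up to a finite or infinite horizon. In round $t$ the learner chooses $x_t$ and observes $g(x_t)$ for every $g\in\mathcal G$, with independent $\mathcal N(0,\sigma^2)$ noise. Each $g$ has a Gaussian process (GP) prior. We write $\mu_{g,t}$ and $\sigma_{g,t}$ for its posterior mean and standard deviation after $t$ rounds.

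## 4 The COBALt Algorithm

We recall ZZC's construction in lighter notation.

### 4.1 Confidence intervals and level sets

Starting from $I_{g,0}(x)=\mathbb R$, define
$$I_{g,t}(x)=I_{g,t-1}(x)\cap\big[\mu_{g,t-1}(x)-\beta_t^{1/2}\sigma_{g,t-1}(x),\ \mu_{g,t-1}(x)+\beta_t^{1/2}\sigma_{g,t-1}(x)\big].\tag{1}$$
If the intersection is empty, keep a single point of $I_{g,t-1}(x)$ instead. Denote the endpoints by $\mathrm{LCB}_{g,t}(x)$ and $\mathrm{UCB}_{g,t}(x)$, and the width by $w_{g,t}(x)$.

The *certified* set and the *undecided* sets are
$$S_t=\{x:\mathrm{LCB}_{\mathcal C_k,t}(x)>0\text{ for all }k\},\qquad U_{k,t}=\{x:0\in I_{\mathcal C_k,t}(x)\}.$$

### 4.2 Region of interest

Let $m_t=\max_{S_t}\mathrm{LCB}_{f,t}$, with $m_t=-\infty$ if $S_t$ is empty. The combined ROI, which ZZC denote by $\tilde D_{\hat{\mathbf X}_t}$, is
$$R_t=\{x:\mathrm{UCB}_{f,t}(x)\ge m_t,\ \ \mathrm{UCB}_{\mathcal C_k,t}(x)\ge0\text{ for all }k\}.$$
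Set $R_0=\tilde D$. Since the intervals are nested, $m_t$ is nondecreasing and $R_t\subseteq R_{t-1}$. When $S_t\neq\emptyset$, let $z_t\in S_t$ attain $m_t$. The definitions give $z_t\in R_t$.

### 4.3 Combining the acquisition functions

Each function proposes a maximizer of its score.

- The objective scores $x\in R_t$ by $\mathrm{UCB}_{f,t}(x)-m_t$ if $S_t\ne\emptyset$, and by $w_{f,t}(x)$ otherwise.
- Constraint $k$ scores $x\in U_{k,t}$ by $w_{\mathcal C_k,t}(x)$. Our proof applies equally if this domain is reduced to $U_{k,t}\cap R_t$.

The query $x_t$ is the proposal with the largest score, and $\alpha_t$ denotes that score. Ties are broken arbitrarily, and the query is arbitrary if there is no proposal.

**The domain of the objective's score.** The caption of ZZC's Figure 2 and their proofs maximize over the combined ROI, as we do. Their Section 4.3 and Algorithm 1 use the larger set $\{x:\mathrm{UCB}_{f,t}(x)\ge m_t\}$, which retains points known to be infeasible. Proposition 1(b) shows that the theorem is false with that choice.

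## 5 Theoretical Analysis

We use ZZC's three assumptions in the following precise form.

**Assumption 1.** The functions in $\mathcal G$ are drawn from independent centered GPs, with prior variances in $(0,1]$.

The upper bound is the usual normalization behind the constant $C_1$. Positivity holds for positive definite kernel matrices, which ZZC assume. Let $v>0$ be the smallest prior standard deviation. Appendix C covers nonzero means and initial data.

**Assumption 2.** A feasible point exists, and $c(x^*)>\epsilon_{\mathcal C}$ for a given $\epsilon_{\mathcal C}>0$.

This is a property of the sampled functions. As in ZZC's proof, the GP law is not conditioned on it. A claim made under this assumption "with probability $1-\delta$" means that the event that the assumption holds and the claim fails has probability at most $\delta$.

**Assumption 3.** The confidence intervals are nested in time.

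Definition (1) enforces this by intersection, as ZZC prescribe. If the ordinary GP intervals are already nested, (1) leaves them unchanged.

Fix $\delta\in(0,1)$. We allow any deterministic nondecreasing sequence $\beta_t$ such that, throughout every run,
$$\beta_t\ge2\log\frac{2(K+1)|R_t|\pi_t}{\delta},\qquad\text{where }\pi_t>0,\quad\sum_{t\geq1}\pi_t^{-1}\le1.\tag{2}$$
ZZC's theorem takes $\beta_t$ constant, with equality in (2). For horizon $N$, the constant $2\log(2(K+1)|\tilde D|N/\delta)$ always satisfies (2).

**Lemma 1.** *There is an event $E$ of probability at least $1-\delta/2$ on which $g(x)\in I_{g,t}(x)$ for all $t\geq1$, $g\in\mathcal G$ and $x\in R_{t-1}$. On $E$, if a feasible point exists, then $x^*\in R_t$ for all $t$.*

For a sequence $A\in\tilde D^T$, with repetitions allowed, let $\mathbf K_{g,A}$ be the prior covariance matrix of $g$ on $A$. The maximum information gains are
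$$\gamma_{g,T}=\max_{A\in\tilde D^T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_{g,A}),\qquad\widehat\gamma_T=\sum_{g\in\mathcal G}\gamma_{g,T}.$$
ZZC's interval for the optimal value is
$$CI_t=\Big[\max_{R_t}\mathrm{LCB}_{f,t},\ \max_{R_t}\mathrm{UCB}_{f,t}\Big].$$
To specify the valid accuracies, put
$$\Delta=\min_{x\in\tilde D}\max\{|c(x)|,\ f^*-f(x)\}.$$

**Theorem 1.** *Under Assumptions 1–3 and condition (2), there exists $\epsilon\in(0,\epsilon_{\mathcal C}]$ such that, whenever*
$$T\ge\frac{C_1\beta_T\widehat\gamma_T}{\epsilon^2},\qquad C_1=\frac8{\log(1+\sigma^{-2})},\tag{3}$$
*the following holds with probability at least $1-\delta$:*
$$f^*\in CI_t\quad\text{and}\quad|CI_t|\le\epsilon\qquad\text{in every round }t\ge T.\tag{4}$$
*More precisely:*

*(a) On $E$, (3) implies (4) for every $\epsilon\in(0,\Delta)$.*

*(b) Every fixed positive $\epsilon\le\min\{\epsilon_{\mathcal C},\ \delta v/(2K|\tilde D|)\}$ satisfies the first assertion.*

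The first assertion is ZZC's Theorem 1, where the margin $\epsilon_{\mathcal C}$ is written $\min_k\epsilon_k$. Part (b) supplies an accuracy that does not depend on the sampled functions. Part (a) can give a much larger range. It covers every $\epsilon\le\epsilon_{\mathcal C}$ if all points with $|c(x)|\le\epsilon_{\mathcal C}$ are more than $\epsilon_{\mathcal C}$ below the optimal value.

## 6 Counterexamples

Neither the existential quantifier on $\epsilon$ nor the use of the combined ROI is an artifact of our proof.

**Proposition 1.** *Let $\tilde D=\{a,b\}$, $K=1$, $\sigma=1$ and $\epsilon_{\mathcal C}=1/5$. Let the four function values be independent standard normals. For horizon $N$, use the intervals (1) with the constant $\beta=2\log(8N/\delta)$. For all sufficiently small $\delta$, the following hold.*

*(a) There is a horizon $N=T$ satisfying (3) with $\epsilon=\epsilon_{\mathcal C}$ such that, under any query rule, the probability that Assumption 2 holds and (4) fails exceeds $\delta$.*

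*(b) Suppose the objective's score is maximized over $\{x:\mathrm{UCB}_{f,t}(x)\ge m_t\}$. For every $N$, with probability greater than $\delta$, Assumption 2 holds and (4) fails for all $T\le N$ and all $\epsilon\le\epsilon_{\mathcal C}$.*

The proof is in Appendix B. Appendix C.1 shows that adding one pruning rule to the algorithm of Section 4 makes every $\epsilon\le\epsilon_{\mathcal C}$ attainable.

## 7 Conclusion

The guarantee for COBALt follows from one round of its execution. Information gain provides a query whose intervals are all short, the acquisition rule transfers that accuracy to the optimal value, and nesting preserves it. The argument also shows that the valid accuracies depend on competitive points near the feasibility boundary, as well as on the margin of the optimum.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $E$ be the event that $|g(x)-\mu_{g,t-1}(x)|\le\beta_t^{1/2}\sigma_{g,t-1}(x)$ for all $t$, $g$ and $x\in R_{t-1}$. Centered priors give $R_1=R_0=\tilde D$, so (2) also holds at $t=0$ with $\beta_0=\beta_1$ and $\pi_0=\pi_1$. Since $\beta_t\ge2\log4>8/\pi$, a standard normal $Z$ satisfies
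$$\mathbb P\big[|Z|>\beta_t^{1/2}\big]\le\sqrt{2/(\pi\beta_t)}\,e^{-\beta_t/2}\le\tfrac12e^{-\beta_{t-1}/2}.$$
Given the history before round $t$, the set $R_{t-1}$ is fixed and each $g(x)$ has its Gaussian posterior law. Hence
$$\mathbb P[E^c]\le\mathbb E\sum_{t\ge1}\tfrac12(K+1)|R_{t-1}|e^{-\beta_{t-1}/2}\le\mathbb E\sum_{t\ge1}\frac{\delta}{4\pi_{t-1}}\le\frac\delta2.$$
The ROIs decrease, so on $E$ the value $g(x)$ at any $x\in R_{t-1}$ survives every intersection in (1) through round $t$.

Now work on $E$ and suppose $x^*\in R_{t-1}$. Then $\mathrm{UCB}_{\mathcal C_k,t}(x^*)>0$ for all $k$. If $S_t\ne\emptyset$, the point $z_t\in S_t\cap R_t$ is feasible, so $m_t\le f(z_t)\le f^*\le\mathrm{UCB}_{f,t}(x^*)$. Otherwise $m_t=-\infty$. In both cases $x^*\in R_t$, and induction finishes the proof. $\square$

### A.2 Proof of Theorem 1

The next lemma selects the round. It holds for any sequence of queries.

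**Lemma A.1.** *If (3) holds, there is a round $s\le T$ with $w_{g,s}(x_s)\le\epsilon$ for every $g\in\mathcal G$.*

*Proof.* Concavity gives $u\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}u)$ for $u\in[0,1]$. Thus, for $t\le T$,
$$w_{g,t}(x_t)^2\le4\beta_T\sigma_{g,t-1}^2(x_t)\le C_1\beta_T\cdot\tfrac12\log\big(1+\sigma^{-2}\sigma_{g,t-1}^2(x_t)\big).$$
Let $A=(x_1,\dots,x_T)$. By the posterior variance formula, the numbers $1+\sigma^{-2}\sigma_{g,t-1}^2(x_t)$ are the successive Schur-complement pivots of $\mathbf I+\sigma^{-2}\mathbf K_{g,A}$. Their product is its determinant, so
$$\sum_{t\le T}\sum_{g\in\mathcal G}w_{g,t}(x_t)^2\le C_1\beta_T\widehat\gamma_T\le T\epsilon^2.$$
One of the $T$ inner sums is therefore at most $\epsilon^2$. $\square$

*Proof of Theorem 1.* Work on $E$. Let $0<\epsilon<\Delta$, assume (3), and take $s$ from Lemma A.1. We use the following observation.

> **(∗)** Suppose that $x\in R_s$, that $f(x)\ge f^*-\epsilon$, and that $w_{\mathcal C_k,s}(x)\le\epsilon$ whenever $x\in U_{k,s}$. Then $x\in S_s$.

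Indeed, at such an $x$, each constraint either has a positive lower bound or is undecided. In the first case $\mathcal C_k(x)>0$. In the second, its interval contains both $0$ and $\mathcal C_k(x)$, so $|\mathcal C_k(x)|\le\epsilon$. If the second case ever occurred, we would have $|c(x)|\le\epsilon$ and hence $\Delta\le\epsilon$, a contradiction.

*Step 1: $\alpha_s\le\epsilon$.* If the winning score is a width, this follows from the choice of $s$. Otherwise $x_s$ maximizes $\mathrm{UCB}_{f,s}$ over $R_s$, which contains $x^*$. Then
$$f(x_s)\ge\mathrm{UCB}_{f,s}(x_s)-\epsilon\ge f^*-\epsilon.$$
By (∗), $x_s\in S_s$. Hence $m_s\ge\mathrm{LCB}_{f,s}(x_s)$, and $\alpha_s\le w_{f,s}(x_s)\le\epsilon$.

*Step 2: the interval.* Every undecided width on $R_s$ is a competing score, so it is at most $\alpha_s\le\epsilon$. By (∗), every $x\in R_s$ with $f(x)\ge f^*$ is certified, and therefore feasible. It follows that $x^*\in S_s$ and that $f\le f^*$ on $R_s$.

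Let $t\ge s$. Since $z_t,x^*\in R_t\subseteq R_s$ and the intervals are nested,
$$m_s\le m_t\le\max_{R_t}\mathrm{LCB}_{f,t}\le f^*\le\max_{R_t}\mathrm{UCB}_{f,t}\le\max_{R_s}\mathrm{UCB}_{f,s}\le m_s+\alpha_s\le m_s+\epsilon.$$
This is (4), and proves (a).

For (b), each $\mathcal C_k(x)$ has density at most $1/(v\sqrt{2\pi})$, so $\mathbb P[|\mathcal C_k(x)|\le\epsilon]\le\epsilon/v$. Outside an event of probability $K|\tilde D|\epsilon/v\le\delta/2$, all constraint values exceed $\epsilon$ in absolute value, and then $\Delta>\epsilon$. Together with (a) and Lemma 1, this proves (b) and the first assertion. $\square$

## Appendix B: Proof of Proposition 1

Write $\mathcal C=\mathcal C_1$. Draw in advance the noise for the successive queries of each point. After $n$ queries of $x$, the posterior standard deviation of $g(x)$ is $(n+1)^{-1/2}$. For each fixed $n$, the standardized error of the posterior mean is standard normal.

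Let $H_M$ be the event that these errors are at most $\sqrt\beta/2$ in absolute value, for both functions, both points and all $0\le n<M$. Then $\mathbb P[H_M^c]\le4Me^{-\beta/8}$. On $H_M$, if $x$ has been queried $n<M$ times before round $t$, then
$$\big[g(x)-r_n,\ g(x)+r_n\big]\subseteq I_{g,t}(x)\subseteq\big[g(x)-3r_n,\ g(x)+3r_n\big],\qquad r_n=\tfrac12\sqrt{\beta/(n+1)}.\tag{5}$$
For $\eta\in(0,\infty]$, let
$$A_\eta=\{\mathcal C(a)>1,\ \ -\eta<\mathcal C(b)<0,\ \ f(b)>f(a)+1\}.$$
On $A_\eta$ we have $x^*=a$, and Assumption 2 holds. If in addition all intervals in round $t$ contain the true values, then $b\notin S_t$, $m_t\le f(a)$ and $a\in R_t$.

**(a)** Take $N=T=\lceil\log^2(1/\delta)\rceil$ and $\eta=T^{-1/2}$. Here $\widehat\gamma_T\le2\log(1+T)$ and $\beta=O(\log(1/\delta))$. Thus (3) holds with $\epsilon=1/5$ when $\delta$ is small.

On $A_\eta\cap H_T$, (5) and $\beta\ge4$ give
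$$\mathrm{UCB}_{\mathcal C,T}(b)\ge-\eta+\tfrac12\sqrt{\beta/T}\ge0,\qquad\mathrm{UCB}_{f,T}(b)>f^*+1>m_T.$$
So $b\in R_T$, the upper endpoint of $CI_T$ exceeds $f^*+1$, and (4) fails. For an absolute constant $\kappa>0$, this event has probability at least $\kappa T^{-1/2}-4T\delta^{1/4}$. That exceeds $\delta$ when $\delta$ is small.

**(b)** Take $M=\lfloor4\beta\rfloor$, so that $1/4\le r_{M-1}<1/3$. Let $V$ be the event that all intervals contain the true values in all $N$ rounds. A union bound gives $\mathbb P[V^c]\le4Ne^{-\beta/2}=\delta/2$.

Work on $A_\infty\cap H_M\cap V$. If $a$ has been queried $M-1$ times before round $t$, then (5) shows that $a$ is certified and that
$$\mathrm{UCB}_{f,t}(a)<f(a)+1<f(b)\le\mathrm{UCB}_{f,t}(b).$$
The constraint cannot propose $a$, and the objective proposes $b$. Hence $a$ is queried at most $M-1$ times. By (5), $\mathrm{UCB}_{f,t}(a)\ge f^*+1/4$ in every round. Since $a\in R_t$, the interval $CI_t$ always either misses $f^*$ or has length at least $1/4>\epsilon_{\mathcal C}$.

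This event has probability at least $\mathbb P[A_\infty]-16\beta e^{-\beta/8}-\delta/2$. The first term is a positive absolute constant. The other two tend to zero with $\delta$, uniformly in $N$, because $\beta\ge2\log(8/\delta)$. $\square$

## Appendix C: Discussions

### C.1 Every accuracy up to the margin

Fix any $\epsilon\in(0,\epsilon_{\mathcal C}]$. After each update of the intervals, permanently delete every point that has $\mathrm{LCB}_{\mathcal C_k,t}\le0$ and $\mathrm{UCB}_{\mathcal C_k,t}\le\epsilon$ for some $k$. Form $S_t$, $U_{k,t}$ and $R_t$ from the remaining points, and impose (2) at $t=1$ with $|\tilde D|$ in place of $|R_1|$. This rule is a one-sided form of the classification tolerance of Gotovos et al. (2013).

For this variant, (3) implies (4) with probability at least $1-\delta/2$. Certified points are never deleted, so the facts in Section 4.2 persist. On $E$, Assumption 2 prevents the deletion of $x^*$, so Lemma 1 persists. Every remaining undecided interval is longer than $\epsilon$, so (∗) holds without reference to $\Delta$. Steps 1 and 2 are unchanged.

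### C.2 Prior means, initial data and the budget

Nonzero prior means and initial observations are allowed if (2) at $t=1$ is imposed with $|\tilde D|$ in place of $|R_1|$. Centering was used only to obtain $R_1=\tilde D$, and initial observations only reduce the variances in Lemma A.1.

The budget (3) is attainable. The matrix $\mathbf K_{g,A}$ has rank at most $|\tilde D|$ and trace at most $T$, so $\gamma_{g,T}\le\frac12|\tilde D|\log(1+T\sigma^{-2})$. Thus (3) holds for all large $T$ when $\beta_T=O(\log T)$.

### C.3 Scope

The final chain of inequalities in Appendix A.2 also gives a recommendation: for $t\ge T$, the point $z_t$ is feasible and $f(z_t)\ge m_t\ge f^*-\epsilon$. Lemma A.1 uses the fact that each query reveals all $K+1$ functions, which is the setting of ZZC's main theorem. We make no claim about the decoupled variant in their appendix.
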